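# Asymptotically tight loss bounds for irrevocable sample selection from periodic data streams with known Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor watches $n$ periods of a signal of period $T$, corrupted by independent Gaussian noise of known law. It must irrevocably keep $k$ of the $N=nT$ observations so as to maximize a monotone submodular utility. We ask how far the best online algorithm, with unlimited computation, can fall below the expected offline optimum $\mathrm{OPT}$. For utilities that are $\sigma$-Lipschitz in each standardized observation, with no restriction on the dimension, the worst-case loss is

$$(1+o(1))\,\frac{k\sigma\ln N}{\sqrt{2\ln N}+\sqrt{2\ln n}}$$

whenever $k\to\infty$ and $\ln k=o(\ln N)$. At a fixed stream length, repetition can therefore halve the loss, and can do no more. If marginal gains are only $\sigma$-sub-Gaussian, and $k$ and $T/k$ tend to infinity, the worst-case loss is $(1+o(1))\min\{k\sigma\sqrt{2\ln(eN/k)},\ \mathrm{OPT}/e\}$ at every noise level.

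## I. Introduction

A moored ocean sensor with a few single-use bottles sees roughly the same conditions every year. If the years were identical, it could plan its samples in advance and match an observer who sees the whole record. It falls short because the noise makes some combinations of observations unexpectedly valuable, and it may learn of such a combination only after part of it has gone by.

Flaspohler, Roy and Girdhar [1] formalized this problem. For $n$ periods, utility noise $\sigma$ and a threshold parameter $\lambda$, they state that their periodic secretary algorithm earns at least

$$\gamma\,(1-1/e)\Big(\mathrm{OPT}-k\lambda-k\sigma\sqrt{2\ln n}\Big),\tag{1}$$

where $\gamma\le\min\{1,n/k\}$ accounts for unused samplers. They give no impossibility result. The noise term in (1) grows with the number of periods and ignores their length, although more periods also give the sensor more chances to wait for a good reading.

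We determine how far a guarantee of this kind can be improved when the noise law is known and computation is free. Our contributions are the following.

- For $\sigma$-Lipschitz utilities in unrestricted dimension, we find the worst-case loss, with its leading constant, for every relation between $n$ and $T$, provided $k\to\infty$ and $\ln k=o(\ln N)$ (Theorem 1). In units of $k\sigma\sqrt{2\ln N}$, it falls from $1/2$ for a single period to $1/4$ for an i.i.d. stream. In particular, no function of $k$, $\sigma$ and $n$ alone bounds the loss.
- For sub-Gaussian marginal gains, with $k$ and $T/k$ large, we find the optimal ratio at every noise level (Theorem 2). With $\nu=k\sigma\sqrt{2\ln(eN/k)}/\mathrm{OPT}$, it tends to $\max\{1-\nu,\,1-1/e\}$. An algorithm needs to pay only the smaller of an additive loss and a multiplicative loss, but in the worst case it pays that one in full.

## II. Related Work

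The submodular secretary problem [2] assumes a random arrival order. Abdi et al. [3] recently showed that its optimal ratio tends to $1-1/e$ as $k$ grows, even with unlimited computation. Their hard instance, which they adapt from work of Udwani and Wajc, is a coverage function with sparsely realized groups. Our Lemma 6 uses that group structure. We add a second weight level, chosen so that the noise bound and the $1-1/e$ bound are tight on the same instance.

With known independent distributions, our problem is a submodular prophet inequality in the sense of Rubinstein and Singla [4] and Chekuri and Livanos [5]. The guarantees in those papers do not depend on the size of the noise. The algorithmic half of Theorem 2 uses standard tools, namely a maximal inequality and the correlation gap [6], [7]. The new part of that theorem is the matching lower bound.

Sharp algorithmic thresholds are known for particular Gaussian objectives. Addario-Berry and Maillard [8] treat the continuous random energy model, and Bhamidi, Gamarnik and Gong [9] treat the online search for a dense submatrix. Theorem 1 instead takes the worst case over all Lipschitz utilities, and we know of no earlier version of either of its halves. Its hard instance is a maximum of many independent scores, an idea familiar from Derrida's random energy model [10] and from the secretary lower bound of Babaioff, Immorlica and Kleinberg [11].

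## III. Technical Background

### A. Submodular utilities

Two samples taken under identical conditions are still two samples, so utilities are defined on finite multisets. Write $f_{\mathcal A}(\mathbf x)=f(\mathcal A+\mathbf x)-f(\mathcal A)$ for a marginal gain. We call $f$ *monotone submodular* if $f(\emptyset)=0$ and $0\le f_{\mathcal B}(\mathbf x)\le f_{\mathcal A}(\mathbf x)$ whenever $\mathcal A\subseteq\mathcal B$.

### B. Tail bounds

Let $Z$ be a standard normal variable and $Q(z)=\Pr(Z>z)$. For $z\ge0$,

$$\frac{e^{-z^2/2}}{3(z+1)}\le Q(z)\le\tfrac12e^{-z^2/2}.\tag{2}$$

A variable $Y$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. We use four known facts. The first three are in [12], and the fourth is the Kearns–Saul inequality, proved in [13].

- **(F1)** The expected maximum of $M$ centered $\sigma$-sub-Gaussian variables is at most $\sigma\sqrt{2\ln M}$.
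- **(F2)** A 1-Lipschitz function $Y$ of a standard Gaussian vector is 1-sub-Gaussian. Hence $\Pr(Y\ge \mathbb EY+s)\le e^{-s^2/2}$ for $s\ge0$.
- **(F3)** For such a $Y$, if $\Pr(Y>y)\le Q(z)$, then $\Pr(Y>y+s)\le Q(z+s)$ for all $s\ge0$. This is Gaussian isoperimetry.
- **(F4)** A Bernoulli variable with mean $p\in(0,1/2)$ is sub-Gaussian with $\sigma^2=(1-2p)/(2\ln\frac{1-p}{p})$.

## IV. Model

The stream has $N=nT\ge3$ observations $\mathbf x_i=(t(i),\mathbf z_i)\in[T]\times\mathbb R^d$. The *phase* $t(i)$ is congruent to $i$ modulo $T$. The *readings* $\mathbf z_i$ are independent standard Gaussian vectors.

This is the model of [1] in standardized coordinates. There, the measurement at phase $t$ is $\mu_t+\Sigma^{1/2}\mathbf z$. Conversely, each of our streams is one of theirs, with the phase as a noiseless coordinate. We count only the noisy periods. In place of the initial reference period of [1], which reveals the means, we give the algorithm the entire law of the stream.

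The utility $f$ is measurable and monotone submodular, with $\mathbb Ef(\{\mathbf x_i\})<\infty$. For a budget $1\le k\le N$, let

$$\mathrm{OPT}=\mathbb E\max_{|I|\le k}f(\mathbf x_I),\qquad \mathbf x_I=\{\mathbf x_i:i\in I\}.$$

An online algorithm knows $f$, may randomize, and accepts or rejects each observation before seeing the next. Let $\mathrm{ALG}$ be the supremum of the expected utilities of online algorithms that accept at most $k$ observations. The *loss* is $\mathrm{OPT}-\mathrm{ALG}$.

**Definition 1** (Utility noise). The utility $f$ has *noise $\sigma$* if $f_{\mathcal A}(\mathbf x_i)$ is $\sigma$-sub-Gaussian for every fixed $\mathcal A$ and every $i$.

The analysis in [1] treats marginal gains as exactly Gaussian, which a nonconstant nonnegative variable cannot be. Definition 1 retains the bound (F1), which is the source of the noise term in (1).

**Definition 2** (Lipschitz utility). The utility $f$ is *$\sigma$-Lipschitz* if $\mathbf z\mapsto f_{\mathcal A}((t,\mathbf z))$ is $\sigma$-Lipschitz in the Euclidean norm for every $\mathcal A$ and $t$.

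By (F2), a $\sigma$-Lipschitz utility has noise $\sigma$. Throughout, we write

$$\alpha=\sqrt{2\ln N},\qquad\beta=\sqrt{2\ln n},\qquad\Lambda=1+\ln k+\ln\ln N.$$

Note that $1\le\Lambda\le\alpha^2$, so $\Lambda/\alpha\le\sqrt\Lambda$. All constants in $O(\cdot)$ are absolute.

## V. Proposed Sampling Algorithm

Our algorithm for Lipschitz utilities solves $k$ stopping problems in turn. It selects only *admissible* tuples $i_1<\dots<i_k$, defined as follows.

- If $n\ge k$, let $\ell=\lfloor n/k\rfloor$ and cut the first $k\ell$ periods into $k$ consecutive blocks of $\ell$ periods. A tuple is admissible if $i_j$ lies in block $j$ for every $j$.
- If $n<k$, let $\ell=1$. Every increasing $k$-tuple is admissible.

In both cases $\ell\ge n/(2k)$. If $I$ is a proper prefix of an admissible tuple, its *candidates* are the indices $i$ for which $(I,i)$ is also a prefix of one.

We define the *value* $V(I)$ of a prefix, as a function of the readings at $I$, by backward induction. If $|I|=k$, then $V(I)=f(\mathbf x_I)$. Otherwise, fix the readings at $I$. The variables $V(I,i)$, as $i$ runs through the candidates, are then independent. Let $V(I)$ be the largest expected reward of a rule that sees them in order and must stop at exactly one.

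**Algorithm 1** (Nested stopping).

1. Set $I\leftarrow\emptyset$.
2. Run the optimal stopping rule on the values $V(I,i)$ as the candidates arrive.
3. Sample the observation at which it stops, and append its index to $I$.
4. If $|I|<k$, return to step 2.

The readings after each acceptance are independent of the past. By backward induction, Algorithm 1 therefore earns $V(\emptyset)$ in expectation.

## VI. Theoretical Performance Limits

We treat Lipschitz utilities first and general utility noise second. Each part ends with its theorem.

### A. Lipschitz utilities

By scaling, we take $\sigma=1$ in Lemmas 1–4. The first lemma bounds how far the options in a stopping problem can exceed its value.

**Lemma 1.** Let $Y_1,\dots,Y_M$, with $M\le N$, be independent, each a 1-Lipschitz function of a standard Gaussian vector. Suppose that every law occurring among them occurs at least $\ell$ times. Let $v$ be the optimal expected reward for stopping at exactly one of them. Define $b\ge0$ by $Q(b)=\min\{\frac12,(\alpha^2+2)/\ell\}$, and put $\theta=\alpha+b$. Then

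$$\sum_{i=1}^M\mathbb Ee^{\theta(Y_i-v)}\le B:=e^2N\big(2+3(\alpha+1)(\alpha^2+2)\big).$$

The proof is in the Appendix. Repetition helps because it permits a larger exponent $\theta$.

**Lemma 2.** For every monotone 1-Lipschitz $f$, submodular or not,

$$\mathrm{OPT}-V(\emptyset)\le\frac{k\ln N}{\alpha+\beta}+O(k\sqrt\Lambda).$$

**Proof.** Changing every reward in a stopping problem by at most $\delta$ changes its value by at most $\delta$. By induction, $V(I)$ is therefore 1-Lipschitz in each reading. When $n\ge k$, the function $V(I,i)$ depends on the index $i$ only through its phase, so each law occurs at least $\ell$ times among the candidates.

Thus Lemma 1 applies at every proper prefix, conditionally on its readings. Applying it $k$ times, starting with the last index, gives

$$\sum_{I\text{ admissible}}\mathbb Ee^{\theta(f(\mathbf x_I)-V(\emptyset))}\le B^k.$$

We next extend the sum to all increasing $k$-tuples. If $n<k$, it already contains them. If $n\ge k$, note that the law of $f(\mathbf x_I)$ depends only on the sequence of phases of $I$. Each sequence of phases belongs to exactly $\ell^k$ admissible tuples and to at most $n^k\le(2k\ell)^k$ increasing tuples. So the full sum is at most $(2kB)^k$.

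By monotonicity, the offline optimum is attained on a $k$-tuple. Jensen's inequality now gives $e^{\theta(\mathrm{OPT}-V(\emptyset))}\le(2kB)^k$, that is,

$$\mathrm{OPT}-V(\emptyset)\le\frac{k(\ln N+O(\Lambda))}{\alpha+b}.$$

It remains to estimate $b$. We have $b\le\alpha$, since $Q(\alpha)\le1/(2N)\le Q(b)$. By (2),

$$e^{-b^2/2}\le3(\alpha+1)Q(b)\le 3(\alpha+1)(\alpha^2+2)\cdot 2k/n.$$

Hence $b^2\ge\beta^2-O(\Lambda)$, and so $b\ge\beta-O(\sqrt\Lambda)$. The function $u\mapsto\ln N/(\alpha+u)$ is decreasing and $\frac12$-Lipschitz on $u\ge0$, which gives the claim. ∎

For the lower bound, we first build an objective that need not be submodular. It is the maximum of many scores. Early on, so many scores are still in contention that any sample advances some of them. Later only a few remain, and waiting through $n$ periods is not enough to advance any of those appreciably.

**Lemma 3.** For some $d$ there is a function $F$ on multisets of size at most $k$ with the following properties. It satisfies $F(\emptyset)=0$, it is 1-Lipschitz in each reading, and its marginal gains lie in $[0,\alpha]$. Moreover, the output $\mathcal A$ of every online algorithm satisfies

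$$\mathbb E\max_{|I|\le k}F(\mathbf x_I)-\mathbb EF(\mathcal A)\ge\frac{k\ln N}{\alpha+\beta}-3\alpha-O(k\sqrt\Lambda).$$

**Proof.** *Construction.* In this proof, put

$$\theta=\alpha+\beta,\qquad r(u)=\min\{\alpha,(u-\beta)^+\},\qquad p=\frac{nQ(\theta)}{4k},\qquad d=\lceil p^{-k}\ln N\rceil.$$

The ramp $r$ reaches its maximum at $u=\theta$. Since $\theta^2/2-\theta\beta=(\alpha^2-\beta^2)/2=\ln T$,

$$\mathbb Ee^{\theta r(Z)}\le1+\mathbb Ee^{\theta(Z-\beta)}=1+T.\tag{3}$$

For each coordinate $c\in[d]$ we define a score $s_c$ that uses only coordinate $z_c$ of the readings.

If $T\ge k$, fix disjoint sets $P_1,\dots,P_k$ of $\lfloor T/k\rfloor$ phases each. Draw $t_{c,j}\in P_j$ uniformly and independently for all $c$ and $j$. We call these choices the *design*, and we call the phases $t_{c,1},\dots,t_{c,k}$ *relevant* to $c$. With $\max\emptyset=0$, let

$$s_c(\mathcal A)=\sum_{j=1}^k\max\{r(z_c):(t_{c,j},\mathbf z)\in\mathcal A\}.$$

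If $T<k$, the design is trivial, every phase is relevant to $c$, and $s_c(\mathcal A)=\sum_{(t,\mathbf z)\in\mathcal A}r(z_c)$.

In both cases, at most $kn$ observations are relevant to $c$. Adding $(t,\mathbf z)$ raises $s_c$ by an amount in $[0,r(z_c)]$, and by zero unless $t$ is relevant. Each $s_c$ is 1-Lipschitz in each reading. So $F=\max_cs_c$ has the required Lipschitz constant and marginal gains.

*The offline value.* Fix any design. For each $c$ there are $k$ disjoint sets of $m$ observations such that one reading with $z_c\ge\theta$ from each set yields $s_c=k\alpha$. If $T\ge k$, these are the observations at the $k$ relevant phases, and $m=n$. Otherwise, take any disjoint sets of size $m=\lfloor N/k\rfloor$.

In both cases $m\ge n/(2k)$ and $mQ(\theta)\le NQ(\alpha)\le\frac12$. So each set contains such a reading with probability at least $mQ(\theta)/2\ge p$. These events are independent over the sets and over $c$. Hence some score can reach $k\alpha$ except with probability $(1-p^k)^d\le1/N$, and

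$$\mathbb E\max_{|I|\le k}F(\mathbf x_I)\ge k\alpha(1-1/N)\ge k\alpha-\alpha.\tag{4}$$

*Few scores are high.* Fix $I$ with $|I|\le k$, and take expectations over both the design and the readings. The scores $s_c(\mathbf x_I)$ are independent over $c$. We claim that

$$\mathbb Ee^{\theta s_c(\mathbf x_I)}\le(3k)^k.$$

For $T<k$, this is immediate from (3). For $T\ge k$, the $k$ summands of $s_c$ are independent. Suppose that $a_j$ members of $I$ have their phase in $P_j$. Each of them is relevant to $c$ with probability $1/\lfloor T/k\rfloor\le2k/T$. Bounding the maximum of the variables $e^{\theta r(z_c)}-1$ by their sum and using (3), we see that summand $j$ has exponential moment at most $1+2ka_j\le(3k)^{a_j}$. This proves the claim.

Define

$$h=\frac{\ln d+k\ln(3k)}{\theta},\qquad\mathcal L(I)=\{c:s_c(\mathbf x_I)\ge h\},\qquad J=1+\lceil(2k+1)\log_2N\rceil.$$

By Markov's inequality, each $c$ lies in $\mathcal L(I)$ with probability at most $1/d$. By independence,

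$$\Pr(|\mathcal L(I)|\ge J)\le\binom dJd^{-J}\le\frac1{J!}\le N^{-2k-1}.$$

There are at most $N^{2k}$ sets $I$. We may therefore fix a design for which the event

$$\mathcal E=\{|\mathcal L(I)|<J\text{ for all }|I|\le k\}$$

has probability at least $1-1/N$ over the readings. The algorithm is told this design.

*The online value.* Let $I_j$ index the first $j$ samples of an online algorithm, and put $\eta=\sqrt{2\ln(k^2J\alpha)}=O(\sqrt\Lambda)$. Let $\mathcal E_j$ be the event that a $j$th sample is taken, that $|\mathcal L(I_j)|<J$, and that for some $c\in\mathcal L(I_j)$ a later observation relevant to $c$ has $z_c>\beta+\eta$.

At the $j$th acceptance, $\mathcal L(I_j)$ is determined and the later readings are independent of the past. Hence

$$\Pr(\mathcal E_j)\le J\cdot kn\cdot Q(\beta+\eta)\le Jke^{-\eta^2/2}=\frac1{k\alpha}.$$

Suppose that $\mathcal E$ holds and no $\mathcal E_j$ holds. A score is below $h+\alpha$ when it first reaches $h$, and each later sample raises it by at most $\eta$. So $F(\mathcal A)\le h+\alpha+k\eta$. The remaining outcomes have probability at most $1/N+1/\alpha$, and $F\le k\alpha$ always. Therefore

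$$\mathbb EF(\mathcal A)\le h+2\alpha+k\eta+k.\tag{5}$$

Finally, (2) gives

$$\ln(1/p)\le\frac{\theta^2-\beta^2}2+O(\Lambda)=\alpha\theta-\ln N+O(\Lambda).$$

Thus $h\le k\alpha-k\ln N/\theta+O(k\sqrt\Lambda)$. Subtracting (5) from (4) completes the proof. ∎

A familiar device, adding a concave function of the cardinality, makes this objective submodular.

**Lemma 4.** For $F$ as in Lemma 3, there are an increasing function $g$ and a 1-Lipschitz monotone submodular $f$ such that $f(\mathcal A)=g(|\mathcal A|)+F(\mathcal A)$ whenever $|\mathcal A|\le k$.

**Proof.** Let $g(j)=\alpha\sum_{i=1}^j(2k-i)$ for $0\le j\le k$, and set $f(\mathcal A)=g(k)+k\alpha$ when $|\mathcal A|>k$. At a multiset of size $j<k$, the marginal gains of $f$ lie in $[(2k-j-1)\alpha,(2k-j)\alpha]$. At size $k$ they lie in $[0,k\alpha]$, and at larger sizes they vanish. So they are nonnegative and never increase with the size. Below size $k$ they are 1-Lipschitz in the new reading, and from size $k$ on they do not depend on it. ∎

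**Theorem 1.** Let $R$ be the supremum of $\mathrm{OPT}-\mathrm{ALG}$ over all dimensions $d$ and all $\sigma$-Lipschitz monotone submodular utilities. For all $n$, $T$ and $k$ with $N=nT\ge\max\{k,3\}$,

$$R=\frac{k\sigma\ln N}{\sqrt{2\ln N}+\sqrt{2\ln n}}\ \pm\ O\Big(\sigma\sqrt{\ln N}+k\sigma\sqrt{1+\ln k+\ln\ln N}\Big).$$

The error term is of lower order, uniformly in $n$, when $k\to\infty$ and $\ln k=o(\ln N)$.

**Proof.** Lemma 2 gives the upper bound. For the lower bound, take $f$ from Lemma 4. Since $F$ is monotone, $\mathrm{OPT}=g(k)+\mathbb E\max_{|I|\le k}F(\mathbf x_I)$. Every online algorithm earns at most $g(k)+\mathbb EF(\mathcal A)$, so Lemma 3 applies. The last assertion holds because the main term is at least $k\sigma\alpha/4$. ∎

### B. General utility noise

For a utility with noise $\sigma$, put $\Delta=k\sigma\sqrt{2\ln(eN/k)}$. Two simple samplers suffice. The *scheduled sampler* takes a fixed set $I$ of $k$ indices that maximizes $\mathbb Ef(\mathbf x_I)$. The *imitating sampler* marks observation $i$ with probability $(1-k^{-1/3})\Pr(i\in I^*\mid\mathbf x_i)$, where $I^*$ is an offline optimal index set. It uses independent coins and keeps the first $k$ marked observations.

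**Lemma 5.** The scheduled sampler earns at least $\mathrm{OPT}-\Delta$. The imitating sampler earns at least $(1-k^{-1/3})^2(1-1/e)\,\mathrm{OPT}$.

The proof is in the Appendix. One might expect to beat both bounds near their crossing point by planning some samples and choosing the others opportunistically. The next lemma rules this out.

**Lemma 6.** For every $\varepsilon\in(0,1)$ there is a $C$ such that the following holds for all $k\ge C$, $T\ge Ck$ and $n\ge1$. There is a monotone submodular $f_0$ with $d=1$ and some noise $\sigma_0>0$ whose associated quantities satisfy

$$\mathrm{OPT}_0-\mathrm{ALG}_0\ge(1-\varepsilon)\max\{\Delta_0,\ \mathrm{OPT}_0/e\}.$$

**Proof.** *Construction.* Let $q$ be a large integer and $\rho=q^{-4}$. Choose $L$ with $(1-(\rho/2)^q)^L\le1/q$, and take $C\ge\max\{q^2,4L\}$.

There are $K=\lfloor k/q\rfloor$ *gadgets*. Each gadget has $L$ *groups*, and each group has $q$ *slots*. Every slot owns $\lfloor T/(KLq)\rfloor$ phases, and any remaining phases are worthless. Each slot then contains the same number $m\ge N/(2kL)\ge2$ of observations.

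An observation is *strong* if its reading exceeds $Q^{-1}(\rho/m)$, and *weak* otherwise. Strong observations have weight $1$, and weak ones have weight $w=1-1/e$.

To evaluate a multiset, switch on one uniformly random slot in each group, independently. The utility $\phi$ of a gadget is the expectation, over these switches, of the largest weight among its samples in slots that are on. The largest weight is zero if there is no such sample. Let $f_0$ be the sum of $\phi$ over the gadgets. It is monotone submodular, being a nonnegative combination of maxima of nonnegative weights.

*Noise.* Given $\mathcal A$ and a phase, the marginal gain depends only on whether the new observation is strong, which has probability $\rho/m$. The two possible gains differ by at most $(1-w)/q=1/(eq)$. By (F4), $f_0$ has noise $\sigma_0=1/(eq\sqrt{2\ln m})$. Since $k\ge q^2$ implies $k/K\le q+1$,

$$\Delta_0\le\frac Ke\cdot\frac{q+1}q\sqrt{\frac{\ln(eN/k)}{\ln(N/(2kL))}}.\tag{6}$$

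*The offline value.* Each slot contains a strong observation with probability at least $\rho/2$, independently of the other slots. So with probability at least $1-1/q$, a given gadget has a group with a strong observation in every slot. These $q$ observations give $\phi=1$. Therefore

$$(1-1/q)K\le\mathrm{OPT}_0\le K.\tag{7}$$

*The online value.* Fix an algorithm and a gadget, and let $u$ be the number of samples taken in that gadget. Whenever a sample is taken, the conditional probability that its group has a later strong observation is at most $q\rho$. So, except with probability $q^3\rho=1/q$, the strong samples among the first $q^2$ samples in the gadget lie in distinct groups.

Suppose that this holds and that $u\le q^2$, with $a$ strong samples and $u-a$ weak ones. Under the random switches, no strong sample is on with probability $(1-1/q)^a$. Given that, each weak sample is on with probability at most $1/(q-1)$. Hence

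$$1-\phi\ge(1-1/q)^a\Big(1-w\min\Big\{1,\frac{u-a}{q-1}\Big\}\Big)\ge e^{-u/(q-1)}.$$

The last step uses $1-1/q\ge e^{-1/(q-1)}$ and $1-w\min\{1,x\}\ge e^{-x}$ for $x\ge0$. The latter follows from the convexity of $e^{-x}$ and the choice $w=1-1/e$.

If $u>q^2$, then trivially $\phi\le1\le1-e^{-u/(q-1)}+1/q$. Altogether,

$$\mathbb E\phi\le\mathbb E\big[1-e^{-u/(q-1)}\big]+2/q.$$

The counts $u$ sum to at most $k\le(q+1)K$ over the gadgets. Jensen's inequality and (7) now give

$$\mathrm{OPT}_0-\mathrm{ALG}_0\ge K\big(e^{-(q+1)/(q-1)}-3/q\big).\tag{8}$$

Choose $q$ large and then $C$ large, recalling that $N/k\ge C$. The right sides of (6) and (8) are then both within a factor arbitrarily close to one of $K/e$. Together with $\mathrm{OPT}_0\le K$, this proves the lemma. ∎

**Theorem 2.**

(a) Every monotone submodular utility with noise $\sigma$ satisfies

$$\mathrm{OPT}-\mathrm{ALG}\le\min\big\{\Delta,\ (1/e+2k^{-1/3})\,\mathrm{OPT}\big\}.$$

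(b) For every $\varepsilon\in(0,1)$ there is a $C$ with the following property. For all $k\ge C$, $T\ge Ck$, $n\ge1$, $\sigma>0$ and $W>0$, some monotone submodular utility with $d=1$, noise $\sigma$ and $\mathrm{OPT}=W$ satisfies

$$\mathrm{OPT}-\mathrm{ALG}\ge(1-\varepsilon)\min\{\Delta,\ \mathrm{OPT}/e\}.$$

**Proof.** Part (a) follows from Lemma 5. For (b), take $f_0$ from Lemma 6, let $\kappa=\min\{\Delta/\Delta_0,\,W/\mathrm{OPT}_0\}$, and define

$$f(\mathcal A)=\kappa f_0(\mathcal A)+(W-\kappa\,\mathrm{OPT}_0)\,|\mathcal A|/k.$$

This utility is monotone submodular, has noise $\kappa\sigma_0\le\sigma$, and has $\mathrm{OPT}=W$. Its loss is at least $\kappa(\mathrm{OPT}_0-\mathrm{ALG}_0)$. By Lemma 6, this is at least $(1-\varepsilon)\Delta$ if $\kappa=\Delta/\Delta_0$, and at least $(1-\varepsilon)W/e$ otherwise. ∎

## VII. Discussion and Conclusion

The two theorems show which parts of (1) are intrinsic when the noise law is known and computation is free. The factor $\gamma$ is unnecessary, and for large $k$ the additive and multiplicative losses need not be paid together. Under Definition 1, the constant in the additive term is sharp: when $T/k$ is a large constant and $n\to\infty$, we have $\Delta\sim k\sigma\sqrt{2\ln n}$. For longer periods, $n$ must give way to $N/k$. In the regime of Theorem 1, a Lipschitz assumption reduces the additive loss by a factor of $2(1+\sqrt{\ln n/\ln N})$, which lies between $2$ and $4$.

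Several questions remain open.

- The instances behind Theorem 1 have dimension $N^{O(k)}$, and their optimum is of order $k$ times the loss. We do not determine the loss in fixed dimension, or the optimal Lipschitz ratio at every noise level.
- Theorem 2(b) does not cover periods shorter than $Ck$.
- Our lower bounds concern general utilities, and the entropy criterion used in [1] may behave better.

Finally, our algorithms are not efficient. For ratios above $1-1/e$ this is unavoidable in general, since polynomially many value queries do not suffice even without noise [14].

## Appendix

**Proof of Lemma 1.** Let $v_M=\mathbb EY_M$ and $v_i=\mathbb E\max\{Y_i,v_{i+1}\}$ for $i<M$. Then $v=v_1\ge\dots\ge v_M$ and $v_i\ge\mathbb EY_i$. Put $y=v+1/\alpha$ and $p_i=\Pr(Y_i>y)$. Let $m$ be the last index with $v_m>v-\alpha$.

For $i<m$, we have $p_i/\alpha\le\mathbb E(Y_i-v_{i+1})^+=v_i-v_{i+1}$, so these $p_i$ sum to at most $\alpha^2$. For $i>m$, we have $\mathbb EY_i\le v-\alpha$, so $p_i\le1/N$ by (F2). Adding $p_m\le1$ and then using the repetition of the laws, we obtain

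$$\sum_ip_i\le\alpha^2+2,\qquad\max_i p_i\le\frac{\alpha^2+2}{\ell}.\tag{9}$$

If $p_i\le Q(z)$, then by (F3) the variable $(Y_i-y)^+$ is stochastically dominated by $(Z-z)^+$. In that case

$$\mathbb Ee^{\theta(Y_i-y)}\le1+e^{\theta^2/2-\theta z}.\tag{10}$$

Also $b\le\alpha$, since $Q(\alpha)\le1/(2N)\le Q(b)$, and so $\theta\le2\alpha$. We distinguish three cases.

- If $p_i\le Q(\alpha)$, then (10) with $z=\alpha$ gives $\mathbb Ee^{\theta(Y_i-y)}\le2$.
- If $Q(\alpha)<p_i\le\frac12$, write $p_i=Q(z)$. By (9) we have $b\le z<\alpha$, so $0\le\theta-z\le\alpha$. By (2),
$$e^{\theta^2/2-\theta z}=e^{(\theta-z)^2/2}e^{-z^2/2}\le3(\alpha+1)Np_i.$$
- If $p_i>\frac12$, then (9) forces $b=0$ and $\theta=\alpha$. Since $\mathbb EY_i\le y$, (F2) gives $\mathbb Ee^{\theta(Y_i-y)}\le N\le2Np_i$.

In every case, $\mathbb Ee^{\theta(Y_i-y)}\le2+3(\alpha+1)Np_i$. Sum over $i$ using (9), and multiply by $e^{\theta(y-v)}\le e^2$. ∎

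**Proof of Lemma 5.** *The scheduled sampler.* Fix $I$ with $|I|=k$, and reveal its readings one at a time. Each increment of the Doob martingale of $f(\mathbf x_I)$ is an average, over the unrevealed readings, of the centered marginal gain of the current observation with respect to the other $k-1$. By Jensen's inequality, each increment is conditionally $\sigma$-sub-Gaussian. So $f(\mathbf x_I)$ is $\sigma\sqrt k$-sub-Gaussian, and (F1) gives

$$\mathrm{OPT}-\max_{|I|=k}\mathbb Ef(\mathbf x_I)\le\sigma\sqrt{2k\ln\tbinom Nk}\le\Delta.$$

*The imitating sampler.* We follow the Poisson argument for the correlation gap [6]. Let $\delta=k^{-1/3}$, and define the measures $\mu_i(\cdot)=\Pr(i\in I^*,\ \mathbf x_i\in\cdot\,)$. Let $\Pi_s$ be a Poisson process of intensity $s\sum_i\mu_i$, independent of the stream, and put $\psi(s)=\mathbb Ef(\Pi_s)$. By submodularity and monotonicity,

$$\psi'(s)=\mathbb E\sum_{i\in I^*}f_{\Pi_s}(\mathbf x_i)\ge\mathrm{OPT}-\psi(s).$$

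Hence $\psi(1-\delta)\ge(1-e^{-(1-\delta)})\,\mathrm{OPT}\ge(1-\delta)(1-1/e)\,\mathrm{OPT}$.

The process $\Pi_{1-\delta}$ is a union of independent parts with intensities $(1-\delta)\mu_i$. By submodularity, part $i$ adds at most $(1-\delta)\int f_{\mathcal A}\,d\mu_i$ in expectation to any fixed $\mathcal A$. This is exactly the expected gain from adding $\mathbf x_i$ if it is marked. Replacing the parts one at a time shows that the marked set $\mathcal B$ satisfies $\mathbb Ef(\mathcal B)\ge\psi(1-\delta)$.

It remains to account for the budget. Generate $\mathcal B$ from independent points $\mathbf y_i$, with laws proportional to $\mu_i$, and independent inclusion bits $\xi_i$. Indices with $\mu_i=0$ are omitted. Writing $\mathcal B_{<i}$ for the marked points before $i$, the sampler earns

$$\sum_i\xi_i\,f_{\mathcal B_{<i}}(\mathbf y_i)\,\mathbf 1[|\mathcal B_{<i}|<k].$$

Given the points, the last two factors are nonincreasing functions of $\xi_1,\dots,\xi_{i-1}$. By Harris's inequality [12], two nonincreasing functions of independent bits are nonnegatively correlated. The expected utility is therefore at least $\Pr(|\mathcal B|<k)\,\mathbb Ef(\mathcal B)$.

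Finally, $|\mathcal B|$ has mean at most $(1-\delta)k$ and variance at most $k$. Chebyshev's inequality gives $\Pr(|\mathcal B|\ge k)\le1/(\delta^2k)=\delta$, which completes the proof. ∎
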